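# SHARP HIGH-ORDER STABILITY CONDITIONS FOR ASYNCHRONOUS DIFFUSION ADAPTATION UNDER SUB-GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work determines how many error moments stay bounded when diffusion adaptation runs with a small constant step-size $\mu$ and agents and links fail at random, independently over time. The costs are smooth and strongly convex with a common minimizer. The gradient noise is sub-Gaussian and independent across agents, and its scale may grow with the error. For any spatial correlation among the links, the highest order that is stable for all admissible costs and noises is $(\kappa^\star+o(1))/\mu$, where $\kappa^\star$ is the positive root of a convex function defined by the network. For identical agents with uniform lazy weights on a connected graph whose edges fail independently, and with sufficiently strong relative noise, we give explicit sufficient and necessary conditions. They match up to factors that depend only on the failure probabilities. They show that the gain from cooperation, which is linear in the network size when links are reliable, saturates at a level set by the square root of the smallest degree.

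***Index Terms***: Distributed optimization, diffusion adaptation, asynchronous networks, moment stability, link failures.

## 1. INTRODUCTION

Diffusion strategies allow a network of agents to learn continuously from streaming data through local exchanges [1]. Zhao and Sayed [2] examined these strategies when agents and links turn off at random. They derived a step-size condition for mean-square stability and an $O(\mu)$ bound on the steady-state error. Later studies [3, 4] broadened the model, added fourth-order stability, and evaluated the mean-square deviation (MSD). A central conclusion of [3] is that performance is largely immune to asynchronous events.

Low-order moments say little about rare and large errors. When gradient noise grows with the error, the iterates can have power-law tails [5], and the highest bounded moment measures how heavy these tails are. For least-squares problems over a fixed symmetric network, [6] characterizes this order through a product of random matrices and bounds it from below. High-probability bounds with linear speed-up are known for doubly-stochastic weights [7]; see also [8] for gradient tracking. Large deviations of linear recursions with additive noise are studied in [9] for fixed networks and in [10] for random symmetric networks with decaying step-sizes. To our knowledge, these works do not give the stability threshold of high-order moments for an asynchronous network.

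In this work, we strengthen the stability result of [2] in three steps, all for smooth strongly convex costs with a common minimizer.

- Section 3 gives a topology-free condition for every moment order $m\ge2$. At $m=2$ it improves the condition and the bound of [2] under the same assumptions. This step is elementary.
- Section 4 assumes spatially independent sub-Gaussian noise. It finds the exact worst-case threshold on $m\mu$, as $\mu\to0$, for every network in the model.
- Section 5 further assumes $N$ identical agents, uniform lazy weights, a connected graph with independently failing edges, and $\beta\ge\lambda^2$. Here $\lambda$ is the strong-convexity constant and $\beta$ is the relative noise level. Over an explicit range of small step-sizes that does not shrink with $N$ at fixed weights, the threshold has order $\min\{N\lambda/\beta,\sqrt{d/\beta}\}$, where $d$ is the smallest degree.

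*Notation*: Boldface marks the random variables of the model; auxiliary quantities in proofs are plain. We write $\|\cdot\|$ for the Euclidean norm, $|\!|\!|x|\!|\!|_m=(\mathbb E\|x\|^m)^{1/m}$, $\circ$ for the entrywise product, and $e_k$ for the $k$th basis vector.

## 2. ASYNCHRONOUS DIFFUSION ADAPTATION

Each of $N$ agents has a twice continuously differentiable cost $J_k$ on $\mathbb R^M$, and all costs are minimized at $w^o$. Starting from deterministic estimates, the agents run the strategy of [2]:

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu_k\boldsymbol b_k(i)\big[\nabla J_k(\boldsymbol w_{k,i-1})+\boldsymbol v_{k,i}\big],\qquad \boldsymbol w_{k,i}=\sum_l\boldsymbol a_{lk}(i)\boldsymbol\psi_{l,i}.\tag{1}$$

Let $\boldsymbol A_i=[\boldsymbol a_{lk}(i)]$, and let $\mathcal F_i$ denote the history up to time $i$.

**Assumption 1** (Costs). *For all $w$, $\lambda_kI\le\nabla^2J_k(w)\le L_kI$, where $\lambda_k>0$.* ■

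**Assumption 2** (Asynchronous events). *The indicator $\boldsymbol b_k(i)\in\{0,1\}$ has mean $p_k>0$. For $l\ne k$, the weights $\boldsymbol a_{lk}(i)\in\{0,a_{lk}\}$ have an arbitrary joint law, where $a_{lk}\ge0$ and $\sum_{l\ne k}a_{lk}<1$. The diagonal entries make each column of $\boldsymbol A_i$ add up to one. The variables $\boldsymbol b_1(i),\dots,\boldsymbol b_N(i),\boldsymbol A_i$ are independent of each other and of $(\mathcal F_{i-1},\{\boldsymbol v_{k,i}\}_k)$, and their law does not depend on $i$.* ■

Put $\widetilde{\boldsymbol w}_{k,i}=w^o-\boldsymbol w_{k,i}$ and $\widetilde{\boldsymbol\psi}_{k,i}=w^o-\boldsymbol\psi_{k,i}$. Then

$$\widetilde{\boldsymbol\psi}_{k,i}=\big(I-\mu_k\boldsymbol b_k(i)\boldsymbol H_{k,i-1}\big)\widetilde{\boldsymbol w}_{k,i-1}+\mu_k\boldsymbol b_k(i)\boldsymbol v_{k,i},\qquad \widetilde{\boldsymbol w}_{k,i}=\sum_l\boldsymbol a_{lk}(i)\widetilde{\boldsymbol\psi}_{l,i},\tag{2}$$

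where $\boldsymbol H_{k,i-1}=\int_0^1\nabla^2J_k(w^o-t\widetilde{\boldsymbol w}_{k,i-1})\,dt$ lies between $\lambda_kI$ and $L_kI$. We use two noise models. For $m=2$, the first is that of [2].

**Assumption 3** (Noise moments). *The noise $\boldsymbol v_{k,i}$ has zero mean given the estimates at time $i-1$, and $|\!|\!|\boldsymbol v_{k,i}|\!|\!|_m^2\le\alpha|\!|\!|\widetilde{\boldsymbol w}_{k,i-1}|\!|\!|_m^2+\sigma_v^2$.* ■

**Assumption 4** (Sub-Gaussian noise). *Given $\mathcal F_{i-1}$, the $\boldsymbol v_{k,i}$ are independent across $k$ and, for constants $\beta_k>0$, $\sigma_k\ge0$ and all $z\in\mathbb R^M$,*

$$\mathbb E\big[e^{z^{\mathsf T}\boldsymbol v_{k,i}}\mid\mathcal F_{i-1}\big]\le\exp\Big(\tfrac12\|z\|^2\big(\beta_k\|\widetilde{\boldsymbol w}_{k,i-1}\|^2+\sigma_k^2\big)\Big).\quad■$$

Assumption 4 covers, for example, LMS with bounded regressors and Gaussian measurement noise, both independent across agents and time. We say that $v\in\mathbb R^M$ has *proxy* $s^2$ if $\mathbb Ee^{z^{\mathsf T}v}\le e^{s^2\|z\|^2/2}$ for all $z$. Expanding near $z=0$, and integrating over a Gaussian $z$, gives

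$$\mathbb Ev=0,\qquad\mathbb E\|v\|^2\le Ms^2,\qquad\mathbb Ee^{\theta\|v\|^2}\le(1-2\theta s^2)^{-M/2}\quad(0\le2\theta s^2<1).\tag{3}$$

In Sections 4–6 we take $\mu_k=\mu$. Step-sizes in fixed ratios reduce to this case by rescaling costs and noises. There, the network is called **$m$-stable** if $\sup_{k,i}\mathbb E\|\widetilde{\boldsymbol w}_{k,i}\|^m<\infty$ for all initial estimates and all costs and noises that satisfy Assumptions 1 and 4 with the given constants. Stability of one order implies stability of all lower orders.

Our converse results use a single admissible problem. Let $J_k(w)=\lambda_k\|w-w^o\|^2/2$ and $\boldsymbol v_{k,i}=\sqrt{\beta_k}\,\boldsymbol n_{k,i}\widetilde{\boldsymbol w}_{k,i-1}$, with independent standard Gaussian scalars $\boldsymbol n_{k,i}$. If all initial errors equal $e_1$, then $\widetilde{\boldsymbol w}_{k,i}=\boldsymbol z_{k,i}e_1$, where

$$\boldsymbol z_i=\boldsymbol A_i^{\mathsf T}\operatorname{diag}\big\{1+\mu\boldsymbol b_k(i)(\sqrt{\beta_k}\,\boldsymbol n_{k,i}-\lambda_k)\big\}\boldsymbol z_{i-1},\qquad\boldsymbol z_0=\mathbb 1.\tag{4}$$

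## 3. TOPOLOGY-FREE STABILITY ANALYSIS

Let $m\ge2$. We need the known inequality (see [11])

$$|\!|\!|x+y|\!|\!|_m^2\le|\!|\!|x|\!|\!|_m^2+(m-1)|\!|\!|y|\!|\!|_m^2\qquad\text{if }\mathbb E[y\mid x]=0.\tag{5}$$

To verify it for nonzero $x$, note that $g(t)=\mathbb E\|x+ty\|^m$ is convex with $g'(0)=0$. Hölder's inequality gives $g''\le m(m-1)g^{1-2/m}|\!|\!|y|\!|\!|_m^2$. Hence $(g^{2/m})''\le2(m-1)|\!|\!|y|\!|\!|_m^2$, and two integrations give (5).

Introduce

$$\delta_k=1-\max\{(1-\mu_k\lambda_k)^2,(1-\mu_kL_k)^2\}-(m-1)\alpha\mu_k^2,\qquad B=\max_k\frac{(m-1)\mu_k^2\sigma_v^2}{\delta_k},$$

and suppose that $\delta=\min_k\delta_k>0$. Let $p=\min_kp_k$ and $E_i=\max\{B,\max_k|\!|\!|\widetilde{\boldsymbol w}_{k,i}|\!|\!|_m^2\}$. Given that agent $k$ is active, (2) and (5) bound $|\!|\!|\widetilde{\boldsymbol\psi}_{k,i}|\!|\!|_m^2$ by $(1-\delta_k)E_{i-1}+\delta_kB$. Given that it is idle, the bound is $E_{i-1}$. Jensen's inequality for the combination step then gives

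$$E_i^{m/2}\le(1-p)E_{i-1}^{m/2}+p\big(E_{i-1}-\delta(E_{i-1}-B)\big)^{m/2}.$$

Thus $E_i$ is nonincreasing and its limit must be $B$. Solving $\delta_k>0$ for $\mu_k$, we obtain the following result.

**Theorem 1.** *Let Assumptions 1–3 hold for some $m\ge2$. If, for every $k$,*

$$\boxed{\mu_k<\min\left\{\frac{2L_k}{L_k^2+(m-1)\alpha},\ \frac{2\lambda_k}{\lambda_k^2+(m-1)\alpha}\right\}}\tag{6}$$

*then $\limsup_i\max_k|\!|\!|\widetilde{\boldsymbol w}_{k,i}|\!|\!|_m^2\le B$.* ■

For $m=2$, condition (28) of [2] has $p_k\lambda_k^2+(1-p_k)L_k^2$ in place of $\lambda_k^2$. Condition (6) removes this penalty and recovers the synchronous range of [1]. Also, $B$ never exceeds bound (29) of [2], because the quantity $\gamma_k$ defined there satisfies $1-\gamma_k^2-\alpha p_k\mu_k^2\le p_k\delta_k$.

For large $m$, condition (6) restricts the product $m\mu_k$ and gives no credit for cooperation. We next find the true restriction on this product.

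## 4. EXACT STABILITY THRESHOLD

### 4.1. The influence process

Fix $\kappa\ge0$ and positive numbers $\nu=(\nu_l)$. For a probability vector $\pi$, let $\boldsymbol\pi_0=\pi$ and $\boldsymbol\pi_t=\boldsymbol A_t\boldsymbol\pi_{t-1}$. This process describes the weights with which past updates enter a current estimate. It is closely related to the absolute probability sequences used in [12]. Define

$$f(b,\pi)=\sum_lb_l\Big(\tfrac12\kappa^2\nu_l\pi_l^2-\kappa\lambda_l\pi_l\Big),\qquad\Phi_T(\pi)=\mathbb E\exp\sum_{t=1}^Tf(\boldsymbol b(t),\boldsymbol\pi_t).$$

The function $\Phi_T(\pi)$ is convex, so $\Phi_T=\max_\pi\Phi_T(\pi)$ is attained at some $e_k$. The Markov property gives $\Phi_{T+T'}\le\Phi_T\Phi_{T'}$. Therefore

$$\Psi(\kappa,\nu)=\lim_{T\to\infty}\frac1T\log\Phi_T=\inf_T\frac1T\log\Phi_T\tag{7}$$

exists. It is convex in $\kappa$, vanishes at $\kappa=0$, and is Lipschitz in $\nu$.

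If $0<\kappa<\min_l2\lambda_l/\nu_l$, then $f(b,\pi)\le-\epsilon\sum_lb_l\pi_l$ for some $\epsilon>0$. Since $\mathbb Ee^{-\epsilon\sum_l\boldsymbol b_l\pi_l}\le\max_l\mathbb Ee^{-\epsilon\boldsymbol b_l}<1$, we get $\Psi<0$. For large $\kappa$, Jensen's inequality and $\|\pi\|^2\ge1/N$ give $\Psi>0$. Hence $\Psi(\cdot,\beta)$ has **a unique positive root $\kappa^\star$**. It is negative on $(0,\kappa^\star)$ and positive beyond.

The link with (2) is the recursion

$$Y_0=0,\qquad Y_t=\boldsymbol A_t^{\mathsf T}\big(Y_{t-1}+\boldsymbol b(t)\circ(\eta_t-\lambda)\big),\tag{8}$$

where $\lambda=(\lambda_l)$. Its solution satisfies

$$\pi^{\mathsf T}Y_T=\sum_{t=1}^T\sum_l[\boldsymbol A_t\cdots\boldsymbol A_T\pi]_l\,\boldsymbol b_l(t)(\eta_{l,t}-\lambda_l).\tag{9}$$

Suppose that $\eta_{l,t}$ is a function of $(\mathcal F_{t-1},\boldsymbol v_{l,t})$ with conditional proxy $\nu_l$. By Assumption 2, conditioning also on the events at times $t,\dots,T$ does not change the conditional law of $\eta_t$. We may thus condition on all events, integrate $\eta_T,\dots,\eta_1$ in turn, and reverse the order of the i.i.d. events. This gives

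$$\mathbb Ee^{\kappa\pi^{\mathsf T}Y_T}\le\Phi_T(\pi).\tag{10}$$

### 4.2. Stability below the threshold

Fix $\kappa,r>0$, let $\nu_l=\beta_l+\sigma_l^2/r^2$, and suppose that $\Psi(\kappa,\nu)<0$. We show that, for small $\mu$ and $m=\kappa/\mu$, the steady-state moment of order $m$ is at most $r^m$.

Choose $T$ with $\Phi_T\le1/(8N)$, and take $\mu\le1/\max_kL_k$. Relabel an arbitrary time as $0$ and condition on $\mathcal F_0$. The constants below do not depend on this time, on $\mu$, or on the particular costs and noises. Let

$$X=\max\{r,\max_k\|\widetilde{\boldsymbol w}_{k,0}\|\},\qquad R_t=\max\Big\{1,\max_{k,\,0\le s\le t}\frac{\|\widetilde{\boldsymbol w}_{k,s}\|}X\Big\},\qquad\zeta_t=\max_l\frac{\|\boldsymbol v_{l,t}\|}{XR_{t-1}},$$

and $Z=\sum_{t\le T}\zeta_t$. By (2), $R_t\le R_{t-1}(1+\mu\zeta_t)$, so $R_T\le e^{\mu Z}$. The vector $\boldsymbol v_{l,t}/(XR_{t-1})$ has conditional proxy $\nu_l$. Thus (3) and successive conditioning give $\mathbb Ee^{(\kappa+1)Z}\le C$. For the event $\mathcal E=\{Z\le\mu^{-1/4}\}$, it follows that

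$$\mathbb E[R_T^m;\mathcal E^c]\le\mathbb E[e^{\kappa Z};\mathcal E^c]\le Ce^{-\mu^{-1/4}}.\tag{11}$$

Now drive (8) by

$$\eta_{l,t}=\frac{\widetilde{\boldsymbol w}_{l,t-1}^{\mathsf T}(I-\mu\boldsymbol H_{l,t-1})\boldsymbol v_{l,t}}{(XR_{t-1})^2}.$$

This variable has conditional proxy $\nu_l$, and $|\eta_{l,t}|\le\zeta_t$. For an active agent, (2) gives

$$\frac{\|\widetilde{\boldsymbol\psi}_{l,t}\|^2}{X^2}\le(1-\mu\lambda_l)^2\frac{\|\widetilde{\boldsymbol w}_{l,t-1}\|^2}{X^2}+2\mu R_{t-1}^2\eta_{l,t}+\mu^2R_{t-1}^2\zeta_t^2.$$

On $\mathcal E$ we have $R_t^2=1+O(\mu^{3/4})$, while $\zeta_t$ and $Y_t$ are $O(\mu^{-1/4})$. Convexity of $\|\cdot\|^2$ and induction over $t\le T$ therefore give

$$\|\widetilde{\boldsymbol w}_{k,t}\|^2/X^2\le1+2\mu Y_{k,t}+O(\mu^{3/2})\qquad\text{on }\mathcal E.$$

Using $1+x\le e^x$, (10) and (11), we find for small $\mu$ that

$$\mathbb E\big[\max_k\|\widetilde{\boldsymbol w}_{k,T}\|^m\mid\mathcal F_0\big]\le X^m\big(N\Phi_Te^{O(\sqrt\mu)}+Ce^{-\mu^{-1/4}}\big)\le\tfrac12X^m.$$

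So $D_i=\mathbb E\max_k\|\widetilde{\boldsymbol w}_{k,i}\|^m$ satisfies $D_{i+T}\le(D_i+r^m)/2$. The first $T$ values are finite because $R_T^m\le e^{\kappa Z}$. Hence $D_i$ is bounded and

$$\limsup_{i\to\infty}\mathbb E\max_k\|\widetilde{\boldsymbol w}_{k,i}\|^m\le r^m.\tag{12}$$

If $\kappa<\kappa^\star$, then $\Psi(\kappa,\nu)<0$ for large $r$, so the network is $(\kappa/\mu)$-stable for small $\mu$.

### 4.3. Reduction to a closed group of agents

Now fix $\kappa>\kappa^\star$ and $\nu=\beta$. Positive growth in (7) lets one agent gain on its initial error. To repeat this gain indefinitely, we need a whole group that ignores the other agents and can restore its own agreement.

Let $\Sigma$ be the finite set of values that $\boldsymbol A_i$ takes with positive probability. For $\Lambda\subset\Sigma$, define $\Phi_T^\Lambda(\pi)$, $\Phi_T^\Lambda$ and $\Psi^\Lambda$ by restricting the expectation to $\boldsymbol A_1,\dots,\boldsymbol A_T\in\Lambda$. Convexity and (7) still hold. Let

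$$g(\pi)=\limsup_{T\to\infty}T^{-1}\log\Phi_T^\Lambda(\pi).$$

Stochastic matrices do not increase $\ell_1$ distances. Hence $g$ is $K$-Lipschitz in $\ell_1$, where $K$ is a Lipschitz constant of $f$. Call a set $S$ of agents *closed* if $A_{lk}=0$ for all $A\in\Lambda$, $k\in S$ and $l\notin S$.

**Lemma 1.** *There exist $\Lambda\subset\Sigma$ and $\delta>0$ with the following property. For every $\epsilon>0$ there are a closed set $S$, an agent $k\in S$, and a product $W$ of matrices from $\Lambda$ such that $g(We_k)>\delta$ and $\|We_l-We_k\|_1\le\epsilon$ for all $l\in S$.*

*Proof.* Take $\Lambda$ minimal under inclusion with $\psi:=\Psi^\Lambda>0$, and put $\delta=\psi/2$. Draw an arc $k\to l$ if $A_{lk}>0$ for some $A\in\Lambda$. The *weight* of a set of words of length $T$ over $\Lambda$ is the maximum over $\pi$ of the expectation $\Phi_T(\pi)$ restricted to these words. Weights are submultiplicative under concatenation.

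Call a word of length $L=N\ell$ *good* if its product has a positive $(l,k)$ entry whenever $l$ is reachable from $k$. Diagonal entries are positive, so a word is good if each of its $N$ parts of length $\ell$ contains every matrix in $\Lambda$. By minimality, the words that are not good have weight

$$b\le N(\Phi_\ell^\Lambda)^{N-1}\sum_{\Lambda'\subsetneq\Lambda}\Phi_\ell^{\Lambda'}\le e^{(N-1)\psi\ell+o(\ell)}.$$

Fix $\ell$ so that $b<e^{\psi L}$. Let $\omega$ be the smallest positive entry in the product of any good word.

Fix $n\ge1$, and cut words of length $\tau=jL$ into $j$ windows. The words with fewer than $2n$ good windows have weight at most $\sum_{h<2n}\binom jh(\Phi_L^\Lambda)^hb^{j-h}$. For large $j$ this is at most $e^{\psi\tau}/2$. Thus

$$\Phi_{\tau+T}^\Lambda\le\tfrac12e^{\psi\tau}\Phi_T^\Lambda+\Phi_\tau^\Lambda\max_{W_0,k_0}\Phi_T^\Lambda(W_0e_{k_0}),$$

where $W_0$ ranges over the finitely many products of the remaining words. If all $g(W_0e_{k_0})$ were below $\psi$, then $u_h=e^{-\psi h\tau}\Phi_{h\tau}^\Lambda$ would satisfy $u_{h+1}\le u_h/2+o(1)$. This contradicts $u_h\ge1$, which follows from (7). So $g(W_0e_{k_0})\ge\psi$ for some $W_0$ and $k_0$.

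Write $W_0=WW'$, with at least $n$ good windows in each factor, and put $\theta=(1-\omega)^n$. Consider the strongly connected components that have no outgoing arc. They never lose mass, and each good window moves into them at least a fraction $\omega$ of the outside mass. So $W'e_{k_0}$ is within $2\theta$ of a probability vector supported on them. By convexity of $\Phi_T^\Lambda$, some agent $k$ in one such component $S$ has $g(We_k)\ge\psi-2K\theta$.

On $S$, the product of each good window has all entries at least $\omega$. It therefore contracts distances between probability vectors on $S$ by the factor $1-\omega$. Hence $\|We_l-We_k\|_1\le2\theta$ for $l\in S$. Taking $n$ large completes the proof. ■

### 4.4. Instability above the threshold

We apply Lemma 1 to problem (4). Choose $R$ so that a standard Gaussian $n$ satisfies

$$\mathbb E[e^{\theta n};|n|\le R]\ge e^{\theta^2/2-\delta/(4N)}\qquad\text{for }0\le\theta\le\kappa\max_l\sqrt{\beta_l}.$$

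Put $D=\max_l(R\sqrt{\beta_l}+\lambda_l)$ and $\epsilon=\delta/(4\kappa D)$. Let $S,k,W$ be given by the lemma, and let $W$ have $\tau$ factors.

Let $\mathcal B$ be the event that $\boldsymbol A_1,\dots,\boldsymbol A_T\in\Lambda$, that $\boldsymbol A_{T+1},\dots,\boldsymbol A_{T+\tau}$ are the successive factors of $W$, and that $|\boldsymbol n_{l,t}|\le R$ throughout. Drive (8) by $\eta_{l,t}=\sqrt{\beta_l}\,\boldsymbol n_{l,t}$. On $\mathcal B$,

$$\min_{l\in S}Y_{l,T+\tau}\ge(We_k)^{\mathsf T}Y_T-\epsilon DT-D\tau.$$

Integrating the noise in (9) and reversing time gives

$$\mathbb E\big[e^{\kappa\min_{l\in S}Y_{l,T+\tau}};\mathcal B\big]\ge c_W\,e^{-\delta T/2}\,\Phi_T^\Lambda(We_k),$$

where $c_W>0$ does not depend on $T$. Since $g(We_k)>\delta$, we can fix $T$ so that the right-hand side exceeds $2$.

On $\mathcal B$ we have $\boldsymbol z_{T+\tau}=\mathbb 1+\mu Y_{T+\tau}+O(\mu^2)$ uniformly. So, for small $\mu$ and $m=\kappa/\mu$,

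$$\Gamma:=\mathbb E\big[(\min_{l\in S}\boldsymbol z_{l,T+\tau})^m;\mathcal B\big]>1.$$

If $\mu D<1$, the matrices in (4) are nonnegative on $\mathcal B$, and the entries in $S$ depend only on entries in $S$. When $\mathcal B$ occurs in $j$ successive blocks, the minimum over $S$ is therefore at least the product of the $j$ independent one-block minima. Hence $\mathbb E|\boldsymbol z_{k,j(T+\tau)}|^m\ge\Gamma^j\to\infty$. We have proved the main result.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold. Let $m^\star(\mu)$ be the supremum of the orders $m$ for which the network is $m$-stable, and let $\kappa^\star$ be the positive root of $\Psi(\cdot,\beta)$. Then*

$$\boxed{\lim_{\mu\to0}\mu\,m^\star(\mu)=\kappa^\star}\tag{13}$$

*Moreover, if $\Psi(\kappa,\nu)<0$ for $\nu_l=\beta_l+\sigma_l^2/r^2$, then (12) holds with $m=\kappa/\mu$ for all sufficiently small $\mu$.* ■

No connectivity or symmetry is required. The threshold does not depend on $M$, $L_k$ or $\sigma_k$. By (7), any $T$ with $\Phi_T<1$ for $\nu=\beta$ certifies that $\kappa<\kappa^\star$, and $\Phi_T$ is a maximum of $N$ finite sums.

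## 5. EXPLICIT STABILITY CONDITIONS

Theorem 2 fixes the network and lets $\mu\to0$. We now seek conditions whose constants do not depend on the network.

**Assumption 5** (Uniform network). *The graph is undirected and connected, with $N\ge2$ and smallest degree $d$, not counting self-loops. Every link has weight $a$, and $a$ times the largest degree is at most $1/2$. Each directed link is active with probability $q\in(0,1)$. Distinct edges are independent, and the two directions of an edge fail either independently or together. All agents share the constants $p,\lambda,L,\beta,\sigma$, and $\beta\ge\lambda^2$.* ■

Fix $m\ge2$ and $r>0$. Put $\nu=\beta+\sigma^2/r^2$ and $c=1/(2a)$, so that $c\ge d$. In Sections 5.1–5.3 we assume, for a sufficiently small absolute constant $c_0>0$, that

$$\mu\le\min\left\{\frac1{2L},\ \frac{c_0\,p\lambda}{\nu(M+1/a)}\right\},\qquad m\mu\le c_0\min\left\{\frac{pN\lambda}\nu,\ q\sqrt{\frac d\nu}\right\}.\tag{14}$$

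We will charge the fluctuations caused by noise to the dissipation caused by averaging. A second-moment argument in this spirit is used for random averaging in [13]. For high moments we use the function

$$V(x,t)=t^m\prod_k(1-x_k/t)^{-c},\qquad\rho(x)=\inf_{t>\max_kx_k}V(x,t)^{1/m},\qquad x\in\mathbb R_+^N.$$

The function $V^{1/m}$ is the perspective of a log-convex function; this is the Amemiya construction of Orlicz-type norms. Hence $\rho$ is convex and positively homogeneous, and so subadditive. It is also nondecreasing. Directly from the definition, with $t=1+Nc/m$ for the second bound,

$$\rho(x)\ge\max_kx_k,\qquad\rho(\mathbb 1)\le e(1+Nc/m).\tag{15}$$

### 5.1. Reduction to scalar multipliers

Let $\varphi(w)=(\|w\|^2+r^2)^{1/2}$, which is convex and $1$-Lipschitz. Put $X_{k,i}=\varphi(\widetilde{\boldsymbol\psi}_{k,i})$ and $x=\boldsymbol A_i^{\mathsf T}X_i$, so that $\varphi(\widetilde{\boldsymbol w}_{k,i})\le x_k$. Condition on $\mathcal F_i$, and abbreviate

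$$w=\widetilde{\boldsymbol w}_{k,i},\qquad w'=(I-\mu\boldsymbol H_{k,i})w,\qquad v=\boldsymbol v_{k,i+1},\qquad b=\boldsymbol b_k(i+1).$$

Since $\mu L\le1/2$, we have $\varphi(w)/2\le\varphi(w')\le(1-\mu\lambda)\varphi(w)+\mu\lambda r$. Concavity of the square root and the Lipschitz property give

$$\varphi(w'+\mu v)\le\varphi(w')+\mu\nabla\varphi(w')^{\mathsf T}v+\min\{\mu^2\|v\|^2/\varphi(w),\,2\mu\|v\|\}.$$

Put $\eta=\mu\sqrt\nu$ and $Q=\|v\|^2/(\nu\varphi(w)^2)$. Then

$$X_{k,i+1}\le G_kx_k+\mu\lambda r,\qquad G_k=1-\mu\lambda b+\varepsilon'+\varepsilon'',$$

where $\varepsilon'=\mu b\nabla\varphi(w')^{\mathsf T}v/x_k$ and $\varepsilon''=\min\{\eta^2Q,2\eta\sqrt Q\}$. Note that $G_k\ge0$, because $X_{k,i+1}\ge r$.

The vector $v$ has proxy $\nu\varphi(w)^2$. So $\varepsilon'$ has proxy $\eta^2$, and (3) gives $\mathbb EQ\le M$ and $\mathbb Ee^{(Q-2M)/4}\le1$. By (14) and $\lambda^2\le\nu$, we have $\eta M\le1$. Therefore $(\varepsilon''/\eta)^2\le16$ if $Q\le4M$, and $(\varepsilon''/\eta)^2\le8(Q-2M)$ otherwise. It follows that $\mathbb Ee^{(\varepsilon''/\eta)^2/32}\le3$. Also, $\mu\lambda\le\eta$.

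We now use a standard fact [14, Secs. 2.5–2.6]. A sum of three variables with sub-Gaussian norms $O(\eta)$ has, after centering, proxy $O(\eta^2)$, with absolute constants. Moreover, by (14),

$$\mathbb EG_k\le1-p\mu\lambda+\eta^2M\le\gamma:=1-p\mu\lambda/2.$$

Setting $\varepsilon_k=(G_k-\mathbb EG_k)/\gamma$, we conclude that, entrywise,

$$X_{i+1}\le\gamma\,x\circ(\mathbb 1+\varepsilon)+\mu\lambda r\mathbb 1.\tag{16}$$

Given $\mathcal F_i$, the $\varepsilon_k$ are independent, satisfy $\varepsilon_k\ge-1$, and have proxy $s^2=C_1\mu^2\nu$ for an absolute constant $C_1$. We choose $c_0$ small enough that (14) also implies

$$m^2s^2\le\frac{q^2d}{45000},\qquad29s^2\Big(c+\frac{2m}N\Big)\le\frac{p\mu\lambda}4.\tag{17}$$

### 5.2. The combination step

Write $X=X_i$, which is independent of $\boldsymbol A_i$, and condition on it. Let $t$ attain $\rho(X)$. Put

$$y_k=t-X_k,\qquad u_k=X_k/y_k,\qquad\hat u=\max_ku_k.$$

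Stationarity in $t$ gives $c\sum_ku_k=m$. Let $\xi_{lk}$ indicate that link $(l,k)$ is active, and define

$$h_{lk}=\frac{y_k-y_l}{y_k+y_l}=\frac{u_l-u_k}{2+u_l+u_k}.$$

With $l$ ranging over the neighbors of $k$, the weighted arithmetic–geometric mean inequality gives

$$\frac{t-x_k}{y_k}=\Big(1-2a\sum_l\xi_{lk}\Big)+\sum_l2a\xi_{lk}\frac{y_k+y_l}{2y_k}\ge\prod_l(1+h_{lk})^{-2a\xi_{lk}}.$$

Since $2ac=1$, we get $V(x,t)\le V(X,t)\prod_{(l,k)}(1+\xi_{lk}h_{lk})$. Now $h_{kl}=-h_{lk}$, so the two factors of an edge have mean product $1-h_{lk}^2\mathbb E\xi_{lk}\xi_{kl}\le1-q^2h_{lk}^2$. By independence of the edges,

$$\mathbb EV(x,t)\le\rho(X)^me^{-q^2\mathcal D},\qquad\mathcal D=\sum_{\text{edges}}h_{lk}^2.\tag{18}$$

The next estimate uses a count along shortest paths that is familiar from spectral bounds for graphs; see [15].

**Lemma 2.** *If $\hat u\ge\max\{1,2m/(cN)\}$, then $\mathcal D\ge dc\hat u/(1536m)$.*

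*Proof.* Put $n=\sum_ku_k/\hat u=m/(c\hat u)\ge1$. Since $\hat u\ge1$, we have $|h_{lk}|\ge|u_l-u_k|/(4\hat u)$. The average of the $u_k$ is at most $\hat u/2$. So there is a shortest path $k_0,\dots,k_j$ from a maximizer of $u$ to the set $\{u\le\hat u/2\}$.

Suppose that one of $k_0,\dots,k_{j-1}$ has at least $d/2$ neighbors with $u<\hat u/4$. Those edges have $|h_{lk}|\ge1/16$, so $\mathcal D\ge d/512$, which suffices.

Otherwise, each of these $j$ vertices has at least $d/2$ neighbors with $u\ge\hat u/4$. The graph has at most $4n$ such vertices, and each is adjacent to at most three vertices of a shortest path. Hence $j\le24n/d$. The $|h_{lk}|$ add up to at least $1/8$ along the path. By Cauchy–Schwarz, $\mathcal D\ge1/(64j)\ge d/(1536n)$. ■

### 5.3. The adaptation step

Keep the same $t$, and put $u_k'=x_k/(t-x_k)$. By convexity, $u_k'\le\sum_l\boldsymbol a_{lk}(i)u_l$. Each row of $\boldsymbol A_i$ adds up to at most $3/2$. Therefore

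$$cu_k'\le c\hat u\le m,\qquad c^2\sum_k(u_k')^2\le\tfrac32mc\hat u.\tag{19}$$

To bound $\rho(x\circ(\mathbb 1+\varepsilon))$, multiply $t$ by $1+\varepsilon_k$ for every $k$ with $u_k'\varepsilon_k>1/2$. Enlarging $t$ can only decrease the factors in the product that defines $V$. Hence

$$\rho(x\circ(\mathbb 1+\varepsilon))^m\le V(x,t)\prod_kF_k,\qquad F_k=\begin{cases}(1-u_k'\varepsilon_k)^{-c},&u_k'\varepsilon_k\le1/2,\\(1+\varepsilon_k)^m,&\text{otherwise.}\end{cases}$$

Condition on $\mathcal F_i$, and write $u=u_k'$ and $\varepsilon=\varepsilon_k$. By (17) and (19), both $cu^2s^2$ and $mus^2$ are at most $m^2s^2/c\le1/8$.

For the first case, use $-\log(1-z)\le z+z^2$ for $z\le1/2$, then Cauchy–Schwarz and (3):

$$\mathbb Ee^{cu\varepsilon+cu^2\varepsilon^2}\le e^{c^2u^2s^2}(1-4cu^2s^2)^{-1/4}\le e^{3c^2u^2s^2}.$$

For the second case, take $\theta=1/(2us^2)\ge4m$:

$$\mathbb E[e^{m\varepsilon};u\varepsilon>1/2]\le e^{\theta^2s^2/2-(\theta-m)/(2u)}\le e^{-1/(16u^2s^2)}\le16u^2s^2.$$

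Thus $\mathbb EF_k\le e^{19c^2u^2s^2}$. Independence, (19) and (18) now give

$$\mathbb E\big[\rho(x\circ(\mathbb 1+\varepsilon))^m\mid X\big]\le\rho(X)^m\exp\big(29s^2mc\hat u-q^2\mathcal D\big).$$

If Lemma 2 applies, the exponent is nonpositive by the first inequality in (17). Otherwise $c\hat u\le c+2m/N$, and the exponent is at most $mp\mu\lambda/4$ by the second. We apply $\rho$ to (16) and use Minkowski's inequality, together with $\gamma e^{p\mu\lambda/4}\le1-p\mu\lambda/8$:

$$|\!|\!|\rho(X_{i+1})|\!|\!|_m\le(1-p\mu\lambda/8)\,|\!|\!|\rho(X_i)|\!|\!|_m+\mu\lambda r\rho(\mathbb 1).$$

All moments of $X_1$ are finite. By (15), the network is $m$-stable and

$$\limsup_{i\to\infty}\Big(\mathbb E\max_k\|\widetilde{\boldsymbol w}_{k,i}\|^m\Big)^{1/m}\le\frac{22}p\Big(1+\frac N{2am}\Big)r.\tag{20}$$

### 5.4. Necessity

Suppose now only that $m\ge2$ and $\mu\le a\lambda/\beta$. Then $\mu\lambda\le1$ and $\mu\sqrt{\beta d}\le1$. Problem (4) can diverge in two ways.

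First, shift the mean of every $\boldsymbol n_{k,t}$, $t\le i$, to $\theta=2\lambda/\sqrt\beta$. Under the shifted law, $\boldsymbol z_{k,i}$ has mean $(1+p\mu\lambda)^i$. The likelihood ratio has $L^{m/(m-1)}$ norm $\exp\big(iN\theta^2/(2(m-1))\big)$. Hölder's inequality gives

$$|\!|\!|\boldsymbol z_{k,i}|\!|\!|_m\ge\exp\Big[i\Big(\frac{p\mu\lambda}2-\frac{4N\lambda^2}{\beta m}\Big)\Big].$$

This diverges if $m\mu>8N\lambda/(p\beta)$.

Second, isolate one agent, a device also used for large deviations in [10]. Let $k$ have degree $d$. In each step, with probability at least $p(1-q)^de^{-6d}$, this agent is active, hears no neighbor, and has $\boldsymbol n_{k,i}\ge1+\sqrt d$. Its error is then multiplied by at least $1+\mu\sqrt{\beta d}\ge e^{\mu\sqrt{\beta d}/2}$. Hence

$$\mathbb E|\boldsymbol z_{k,i}|^m\ge\big[p(1-q)^de^{-6d+m\mu\sqrt{\beta d}/2}\big]^i.$$

This diverges if $m\mu>C_{p,q}\sqrt{d/\beta}$, where $C_{p,q}=12-2\log(p(1-q))$.

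**Theorem 3.** *Let Assumptions 1, 2, 4 and 5 hold, and let $m\ge2$. There is an absolute constant $c_0>0$ such that (14), with $\nu=\beta+\sigma^2/r^2$, implies $m$-stability and (20). In particular, suppose that*

$$\mu\le\min\left\{\frac1{2L},\ \frac{c_0\,p\lambda}{2\beta(M+1/a)}\right\}.$$

*Then*

$$\boxed{\begin{aligned}m\mu\le\frac{c_0}2\min\left\{\frac{pN\lambda}\beta,\ q\sqrt{\frac d\beta}\right\}&\ \Longrightarrow\ m\text{-stable},\\ m\mu>\min\left\{\frac{8N\lambda}{p\beta},\ C_{p,q}\sqrt{\frac d\beta}\right\}&\ \Longrightarrow\ \text{not }m\text{-stable}.\end{aligned}}\tag{21}$$

■

The first implication follows by taking $r$ so large that $\nu\le2\beta$. The two bounds in (21) differ by at most a factor that depends only on $p$ and $q$. Neither involves the spectral gap, the diameter, or the minimum cut of the graph.

Under the stable condition in (21), we may also solve (14) for $r$, using $\nu\le2\max\{\beta,\sigma^2/r^2\}$. For $m\ge N/a$, bound (20) then becomes

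$$\limsup_{i\to\infty}\max_k|\!|\!|\widetilde{\boldsymbol w}_{k,i}|\!|\!|_m^2\le C'_{p,q}\,\sigma^2\left(\frac{m\mu}{N\lambda}+\frac{(m\mu)^2}d+\frac{M\mu}\lambda\right),$$

where $C'_{p,q}$ depends only on $p$ and $q$. We do not claim that this error bound is tight.

## 6. COMPARISON WITH SYNCHRONOUS NETWORKS

Consider identical agents with reliable links and a primitive doubly-stochastic combination matrix. Then $\boldsymbol\pi_t$ converges geometrically to $\mathbb 1/N$, and

$$\Psi(\kappa,\beta)=N\log\Big(1-p+p\,e^{\kappa^2\beta/(2N^2)-\kappa\lambda/N}\Big).$$

Its root is $\kappa^\star=2N\lambda/\beta$ for every $p$. Idle agents alone therefore preserve the full $N$-fold gain over a stand-alone agent.

Link failures act differently. In any network, let $e^{-\chi_l}$ be the probability that agent $l$ is active and hears no neighbor. Starting from $e_l$ and keeping only this event in each step gives $\Psi\ge\kappa^2\beta_l/2-\kappa\lambda_l-\chi_l$. Hence

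$$\kappa^\star\le\min_l\left(\frac{2\lambda_l}{\beta_l}+\sqrt{\frac{2\chi_l}{\beta_l}}\right).$$

On a ring with $p=1$, an independent link failure rate of one percent thus reduces $\kappa^\star$ from $2N\lambda/\beta$ to at most $2\lambda/\beta+4.3/\sqrt\beta$, however large $N$ is. Under Assumption 5, Theorems 2 and 3 show that $\kappa^\star$ retains the order $N\lambda/\beta$ exactly when $N\lambda=O(\sqrt{\beta d})$, for fixed $p$ and $q$. The resilience established in [3] for mean-square performance therefore does not extend to worst-case high-order stability.
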